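# Exceptional Points of Conditional Empirical Processes

Claude

*Autonomous unpublished manuscript*

At a fixed value $x$ of the covariate, the kernel and nearest-neighbor conditional empirical processes obey a law of the iterated logarithm. We ask what they can do at exceptional values of $x$. We assume a positive covariate density, continuous conditional distributions, Hölder dependence of both on $x$, a nonnegative compactly supported kernel of bounded variation, and bandwidth $n^{-\mu}$, $0<\mu<1$. For every Lipschitz statistic of either process we find the Hausdorff dimension of the set of points where its upper limit lies below a given level. In particular, the Kolmogorov statistic stays bounded at some points and stays away from zero at others. If $\mu\le 1/2$, the lower and upper limits of every such statistic enclose its limiting median at all points simultaneously. The exponent $1/2$ is sharp. Among symmetric unimodal kernels, only the uniform kernel has this property for all $\mu<1$.

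*Key words and phrases:* conditional distribution, slow points, Hausdorff dimension, persistence exponent, strong approximation.

## 1. Introduction

We study the almost sure behavior of two conditional empirical processes at all values of the covariate at once. Horváth and Yandell [10] showed that at a fixed point these processes behave like the ordinary empirical process. Their Kolmogorov statistics, for example, return infinitely often to the order $(\log\log n)^{1/2}$. The exceptional null set depends on the point, however. Is there a point where a confidence band of fixed level covers for all large $n$, or one where it never covers again? Can the estimator stay on one side of its target forever?

Weak convergence at a fixed point was proved by Stute [21] and, in greater generality, by Portier [18]. Einmahl and Mason [7, 8] obtained laws of the iterated logarithm for local empirical processes and exact uniform rates for kernel estimators. Deheuvels and Mason [6] found the dimension of the points where empirical increments are unusually large. Our questions are closer to the slow points of Brownian motion, studied by Kahane [11], Davis [4], Perkins [16], and Davis and Perkins [5]. Esser and Loosveldt [9] proved that fractional Brownian motion has slow points. The closest work is that of Khoshnevisan and Lee [12–14], who express the dimension of the slow points of fractional Brownian motion and of the stochastic heat equation through a boundary crossing exponent. Their constraint is a symmetric band, to which the Gaussian correlation inequality applies. Two of our three questions involve constraints that are not symmetric or not convex. We know of no results of this kind for conditional empirical processes.

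Let $(Y,X),(Y_1,X_1),\dots$ be i.i.d. vectors in $\mathbf R^2$. Suppose that $X$ has a continuous distribution function $G$, and let $G_n$ be its empirical version. Put $g=G'$ and $m(y\mid x)=P\{Y\le y\mid X=x\}$. The kernel estimator of $m$ and the nearest-neighbor (NN) estimator of Yang [23] are

$$m_n(y\mid x)=\frac{\sum_{i\le n}\mathbf 1\{Y_i\le y\}K((x-X_i)/a_n)}{\sum_{i\le n}K((x-X_i)/a_n)},$$

$$k_n(y\mid x)=\frac{\sum_{i\le n}\mathbf 1\{Y_i\le y\}K((G_n(x)-G_n(X_i))/a_n)}{\sum_{i\le n}K((G_n(x)-G_n(X_i))/a_n)}.$$

As in [10], we center them at

$$m_{(n)}(y\mid x)=\frac{E\mathbf 1\{Y\le y\}K((x-X)/a_n)}{EK((x-X)/a_n)},\qquad k_{(n)}(y\mid x)=\frac1{a_n}E\mathbf 1\{Y\le y\}K\Big(\frac{G(x)-G(X)}{a_n}\Big),$$

and set $\beta_n=(na_n)^{1/2}(m_n-m_{(n)})$ and $\gamma_n=(na_n)^{1/2}(k_n-k_{(n)})$. Let $\kappa=\int K^2$, and let $m^{-1}(s\mid x)$ be the conditional quantile function. We write $\zeta_n(x)$ for either of the functions

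$$s\mapsto (g(x)/\kappa)^{1/2}\beta_n(m^{-1}(s\mid x)\mid x),\qquad s\mapsto\kappa^{-1/2}\gamma_n(m^{-1}(s\mid x)\mid x),$$

taken to be zero at $s=0,1$. All results hold for both choices. For fixed $x$, the limit in distribution of $\zeta_n(x)$ is a Brownian bridge $B$.

A *statistic* is a real function $\Phi$ on the bounded Borel functions on $[0,1]$ such that $|\Phi(f)-\Phi(f')|\le\|f-f'\|$, where $\|\cdot\|$ is the supremum norm. Examples are $\|f\|$, the $L^2$ norm, $f(1/2)$, the distance from any nonempty set, and the negatives of these. For a compact interval $I$ of positive length, we consider

$$\mathcal E(c)=\{x\in I:\limsup_{n\to\infty}\Phi(\zeta_n(x))<c\}.\tag{1.1}$$

No iterated logarithm appears in (1.1).

Our standing conditions are (3.1)–(3.4) below: a positive density, continuous conditional distributions, Hölder dependence on $x$, a nonnegative compactly supported kernel of bounded variation, and $a_n=n^{-\mu}$ with $0<\mu<1$. Section 2 collects known inequalities, and Section 3 approximates $\zeta_n(x)$ by a single Gaussian field, uniformly in $x$. In Section 4 we prove that $\mathcal E(c)$ has dimension $1-\lambda(c)/\mu$ if $\lambda(c)<\mu$, and is empty if $\lambda(c)>\mu$. Here $\lambda(c)$ is a persistence exponent that does not depend on the distribution of $(Y,X)$. No convexity or symmetry of $\Phi$ is needed. Section 5 treats the Kolmogorov statistic. In Section 6 we show that no point stays strictly on one side of the median in the sense of (1.1) when $\mu\le1/2$ or the kernel is uniform, and that both conditions are sharp.

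The letter $C$ denotes constants that may change at each occurrence, and $\dim$ is Hausdorff dimension. The probability space is taken to be complete and large enough to carry our constructions.

## 2. Preliminaries

The first result follows from the relative deviation inequalities of Vapnik and Chervonenkis (cf. [2, Section 5]).

**Theorem A.** *Let $\mathcal A$ be a suitably measurable Vapnik–Chervonenkis class, and let $n\ge2$ and $k\le n$. With probability at least $1-n^{-2}$, for all $A\in\mathcal A$ the number of $k$ i.i.d. observations that fall in $A$ differs from $kP(A)$ by at most $C((kP(A)\log n)^{1/2}+\log n)$.*

The next one is due to Tusnády [22].

**Theorem B.** *For each $k\ge2$ one can define $k$ independent uniform points in $[0,1]^2$, with empirical distribution function $F_k$, and a Wiener sheet $W$ such that for all $z>0$*

$$P\Big\{\sup_{u,v}\big|k(F_k(u,v)-uv)-k^{1/2}(W(u,v)-uvW(1,1))\big|>(C\log k+z)\log k\Big\}\le Ce^{-z/C}.$$

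Dudley's entropy bound and Borell's concentration inequality (cf. [1]) give the following.

**Theorem C.** *Let $\Psi$ be a centered Gaussian process on a subset of $[0,1]^d$, with $E\Psi(z)^2\le\sigma^2$ and $E(\Psi(z)-\Psi(z'))^2\le A\sigma^2|z-z'|^\tau$, where $A\ge2$ and $\tau>0$. Then $\Psi$ has a continuous version, and for $w>0$*

$$P\{\sup|\Psi|>C\sigma((\log A)^{1/2}+w)\}\le2e^{-w^2},\qquad C=C(d,\tau).$$

In Section 6 we use Neeman's [15] extension of Borell's noise stability theorem.

**Theorem D.** *Let $(\eta_1,\dots,\eta_k)$ be a centered Gaussian vector with unit variances and nonnegative correlations. Let $\Psi_1,\dots,\Psi_k$ be the rows of a $k\times d$ matrix whose columns are independent copies of it. If $A\subset\mathbf R^d$ is a Borel set and $P\{\Psi_1\in A\}\le P\{\eta_1\le z\}$, then*

$$P\{\Psi_i\in A\text{ for all }i\}\le P\{\eta_i\le z\text{ for all }i\}.$$

We also use some standard facts about a centered Gaussian measure on a separable Banach space [1]. It is log-concave and charges every ball about zero, and the norm has all exponential moments. Translating a closed symmetric convex set does not increase its measure (Anderson). Two such sets are positively correlated (Royen [19]).

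Increasing the correlations of a centered Gaussian process with unit variances increases its probability of staying below a level (Slepian). If all its covariances are nonnegative, then increasing events are positively correlated (Pitt [17]).

## 3. Approximation Uniformly in the Covariate

From now on we assume that, for some open interval $I_0\supset I$ and some $0<\tau\le1$,

$$g(u)>0\text{ and }m(\cdot\mid u)\text{ is continuous for all }u\in I_0,\tag{3.1}$$

$$|g(u)-g(u')|+\sup_y|m(y\mid u)-m(y\mid u')|\le C|u-u'|^\tau,\qquad u,u'\in I_0,\tag{3.2}$$

$$K\ge0\text{ has bounded variation, vanishes outside }[-1,1],\text{ and }\textstyle\int K=1,\tag{3.3}$$

$$a_n=n^{-\mu},\qquad 0<\mu<1.\tag{3.4}$$

By (3.2), both centerings are within $O(a_n^\tau)$ of $m$. They can therefore be replaced by $m$ throughout if $\mu>1/(1+2\tau)$.

Let $W$ be white noise on $(0,\infty)\times\mathbf R\times[0,1]$, and let $\mathcal C$ be the space of continuous functions on $[0,1]$ that vanish at $0$ and $1$. Define $\Gamma_t(x)\in\mathcal C$ by

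$$\Gamma_t(x)(s)=\kappa^{-1/2}e^{-(1-\mu)t/2}\int\mathbf 1\{w\le e^t\}K(e^{\mu t}(x-u))(\mathbf 1\{v\le s\}-s)\,W(dw,du,dv).\tag{3.5}$$

For fixed $x$ this process is stationary in $t$. Its covariance is $\rho(|t-t'|)(s\wedge s'-ss')$, where

$$\rho(t)=\kappa^{-1}e^{-(1-\mu)t/2}\int K(u)K(e^{\mu t}u)\,du,\qquad 0\le\rho(t)\le e^{-t/2}.\tag{3.6}$$

The last bound is the Cauchy–Schwarz inequality. For a uniform kernel, that is, a multiple of the indicator of a symmetric interval, $\rho(t)=e^{-(1+\mu)t/2}$.

**Theorem 3.1.** *Assume (3.1)–(3.4). We can define $W$ so that, for some $\delta_0>0$,*

$$\sup_{x\in I}\sup_y\big|(g(x)/\kappa)^{1/2}\beta_n(y\mid x)-\Gamma_{\log n}(x)(m(y\mid x))\big|=O(n^{-\delta_0})\qquad a.s.$$

*With another choice of $W$, the same bound holds for $\kappa^{-1/2}\gamma_n(y\mid x)-\Gamma_{\log n}(G(x))(m(y\mid x))$.*

*Proof.* Put $N=na_n$. All bounds below hold almost surely, uniformly in $x\in I$, in $y$ and $s$, and in intervals $J\subset[x-2a_n,x+2a_n]$. We call a quantity negligible if it is $O(N^{1/2}n^{-\delta})$ for some $\delta>0$.

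We may write $Y_i=m^{-1}(V_i\mid X_i)$, with $V_i$ uniform and independent of $X_i$. Then $Y_i\le y$ if and only if $V_i\le m(y\mid X_i)$. Let

$$D(J)=\sum_{i\le n}\mathbf 1\{X_i\in J\},\qquad T(J)=\sum_{i\le n}\mathbf 1\{X_i\in J\}(\mathbf 1\{Y_i\le y\}-m(y\mid x)),$$

$$S_n(J,s)=\sum_{i\le n}\mathbf 1\{X_i\in J\}(\mathbf 1\{V_i\le s\}-s),$$

and let $\bar D(J)$ and $\bar T(J)$ be the means of the first two. The sets $\{(u,v):v\le m(y\mid u)\}$ increase with $y$, so all the sets counted below belong to one Vapnik–Chervonenkis class. By (3.2) and Theorem A,

$$|\bar T(J)|\le Cn|J|a_n^\tau,\qquad |T(J)-\bar T(J)|+|D(J)-\bar D(J)|\le C((n|J|\log n)^{1/2}+\log n).\tag{3.7}$$

Moreover, $T(J)-\bar T(J)-S_n(J,m(y\mid x))$ is the difference of the centered counts of two sets of probability $O(a_n^{1+\tau})$. Hence it is negligible.

On $[-1,1]$ the kernel is a difference of bounded nonnegative monotone functions. Their level sets give a finite signed measure $\nu$ on subintervals of $[-1,1]$ with $K(z)=\int\mathbf 1\{z\in\Delta\}\nu(d\Delta)$ for all $z$. Write $T^K=\int T(x-a_n\Delta)\nu(d\Delta)$, and similarly for the other set functions. Then

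$$m_n-m_{(n)}=\frac{T^K}{D^K}-\frac{\bar T^K}{\bar D^K}=\frac{T^K-\bar T^K-(\bar T^K/\bar D^K)(D^K-\bar D^K)}{D^K}.\tag{3.8}$$

Here $\bar T^K/\bar D^K=O(a_n^\tau)$ and $\bar D^K=Ng(x)(1+O(a_n^\tau))$. It follows that

$$g(x)N^{1/2}\beta_n(y\mid x)-\int S_n(x-a_n\Delta,m(y\mid x))\,\nu(d\Delta)\quad\text{is negligible.}\tag{3.9}$$

Next we approximate $S_n$. Take an integer $p>2/(1-\mu)$. Apply Theorem B, independently for each $j$, to the points $(G(X_i),V_i)$ with $j^p<i\le(j+1)^p$. Realize the resulting sheets, suitably scaled, as consecutive increments of one white noise $W'$ on $(0,\infty)\times[0,1]^2$. Put

$$S_n'(J,s)=\int\mathbf 1\{w\le n,\ u\in G(J)\}(\mathbf 1\{v\le s\}-s)\,dW'.$$

The pinning term of Theorem B cancels here, because $\mathbf 1\{v\le s\}-s$ has integral zero. If $j^p\le n<(j+1)^p$, the complete blocks contribute $O(j\log^2n)$ to $S_n-S_n'$. The incomplete block has length $O(n/j)$. By Theorems A and C, it contributes $O((N\log n/j)^{1/2}+\log n)$ to each of $S_n$ and $S_n'$. Thus $S_n-S_n'$ is negligible.

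Define $W(dw,du,dv)=g(u)^{-1/2}W'(dw,G(du),dv)$ for $u\in I_0$, and extend it independently to a white noise. The difference

$$S_n'(J,s)-g(x)^{1/2}\int\mathbf 1\{w\le n,\ u\in J\}(\mathbf 1\{v\le s\}-s)\,dW$$

has variance $O(Na_n^{2\tau})$, so it is negligible by Theorem C. Integrating with respect to $\nu$ and using (3.9), we obtain the first assertion.

For the NN estimator, replace $X$ by $G(X)$. This preserves the estimator and, after $I_0$ is shrunk, our conditions. So we may assume that $X$ is uniform, and then $k_{(n)}=m_{(n)}$ for large $n$. The estimator $k_n$ is obtained from $m_n$ by replacing each interval $x-a_n\Delta$ with

$$\{u:G_n(x)-G_n(u)\in a_n\Delta\}.$$

By (3.7) and the monotonicity of $G_n$, this is an interval inside $[x-2a_n,x+2a_n]$. It differs from $x-a_n\Delta$ by at most two intervals of length $O((N\log n)^{1/2}/n)$. By (3.7) again, the replacement changes $D^K$ by $O((N\log n)^{1/2})$. It changes $T^K$ by $O((N\log n)^{1/2}a_n^\tau+N^{1/4}\log n)$, which is negligible. Hence (3.8) gives (3.9) for $\gamma_n$ as well. ∎

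Since $K$ has bounded variation and compact support, for $|t-t'|\le1$ we have

$$E(\Gamma_t(x)(s)-\Gamma_{t'}(x')(s'))^2\le C(|t-t'|+e^{\mu t}|x-x'|+|s-s'|),\tag{3.10}$$

where $C$ depends only on $K$. Theorem C and the Borel–Cantelli lemma show that, for every $\delta>0$, almost surely

$$\sup\{\|\Gamma_t(x)-\Gamma_t(x')\|:0\le t\le L,\ x,x'\in I,\ |x-x'|\le e^{-(\mu+\delta)L}\}\to0\tag{3.11}$$

as $L\to\infty$ through the integers. In the same way, $\|\Gamma_t(x)-\Gamma_{\log n}(x)\|\to0$ uniformly in $x\in I$ and $\log n\le t\le\log(n+1)$.

Finally, $G$ is bi-Lipschitz on $I$ and so preserves dimensions. In all the remaining proofs we may therefore replace $\limsup_n\Phi(\zeta_n(x))$ by $\limsup_{t\to\infty}\Phi(\Gamma_t(x))$.

## 4. Dimension of the Exceptional Sets

For a statistic $\Phi$, let

$$p_T(c)=P\{\Phi(\Gamma_t(0))\le c\text{ for }0\le t\le T\},\qquad \ell(c)=\liminf_{T\to\infty}\frac{-\log p_T(c)}{T}.$$

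The function $\ell$ is nonincreasing, with values in $[0,\infty]$. We put $\lambda(c)=\ell(c-)$. This exponent depends only on $c$, $\Phi$, $K$ and $\mu$.

**Theorem 4.1.** *Assume (3.1)–(3.4), and fix a statistic $\Phi$ and a real number $c$. If $\lambda(c)\le\mu$, then*

$$\dim\mathcal E(c)=1-\lambda(c)/\mu\qquad a.s.,$$

*and the packing dimension is the same. If $\lambda(c)>\mu$, then $\mathcal E(c)$ is almost surely empty.*

We use the convention $\dim\emptyset=0$. The theorem does not decide whether $\mathcal E(c)$ is empty when $\lambda(c)=\mu$.

As an example, take a uniform kernel and let $\Phi(f)=|f(s)|$ for a fixed $0<s<1$. Then $\Gamma_t(0)(s)$ is an Ornstein–Uhlenbeck process. By Breiman [3] and Shepp [20],

$$\lambda\big(z(s(1-s))^{1/2}\big)=(1+\mu)\lambda_0(z),$$

where $\lambda_0(z)$ is the smallest positive root $\lambda_0$ of ${}_1F_1(-\lambda_0;\tfrac12;z^2/2)=0$. Numerically, $\lambda_0(1.96)\approx0.132$. Thus for $a_n=n^{-1/5}$, the nominal 95% interval contains the centering value for all large $n$ on a set of points of dimension about $0.21$.

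The process $\Gamma_t(x)$ need not be Markov, so we first enlarge its state. Let $\mathbf E$ be the separable Banach space of continuous maps $f:[0,\infty)\to\mathcal C$ with $e^{r/4}\|f(r)\|\to0$, normed by

$$|f|_*=\sup_{r\ge0} e^{r/4}\|f(r)\|.$$

The shift $\theta f=f(1+\cdot)$ satisfies $|\theta f|_*\le e^{-1/4}|f|_*$.

For an integer $k\ge0$, let $Z_k(x)(r)$ be the part of the integral (3.5) for $\Gamma_{k+r}(x)$ that comes from $w\le e^k$. Let $\xi_k(x)(r)$ be the part that comes from $e^k<w\le e^{k+1}$. Then

$$\Gamma_{k+r}(x)=Z_k(x)(r)+\xi_k(x)(r)\quad(0\le r\le1),\qquad Z_{k+1}(x)=\theta(Z_k(x)+\xi_k(x)).\tag{4.1}$$

Both parts have variance at most $e^{1-r}$, and they satisfy (3.10) with $t=k+r$. By Theorem C, for fixed $k$ their suprema over $x\in I$ and $j\le r\le j+1$ are almost surely $O(j^{1/2}e^{-j/2})$. Hence $Z_k$ and $\xi_k$ are continuous maps from $I$ to $\mathbf E$.

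The fields $Z_0,\xi_0,\xi_1,\dots$ are independent. By scaling, the laws of $Z_k(x)$ and $\xi_k(x)$ do not depend on $k$ or $x$. Also, $\xi_k(x)$ and $\xi_k(x')$ are independent when $|x-x'|>2e^{-\mu k}$.

For $z\in\mathbf E$, an integer $L\ge1$ and $\varepsilon>0$, let $A(z,L,c,\varepsilon)$ be the closed set of those $(f_0,\dots,f_{L-1})\in\mathbf E^L$ for which the sequence $z_0=z$, $z_{k+1}=\theta(z_k+f_k)$ satisfies

$$\Phi(z_k(r)+f_k(r))\le c\quad(0\le k<L,\ 0\le r\le1),\qquad |z_L-z|_*\le\varepsilon.$$

Probabilities of subsets of $\mathbf E^L$ refer to $L$ independent copies of $\xi_0(0)$. Because $\theta$ is a contraction, blocks from this set can be joined. Indeed, if $(\xi_k(x),\dots,\xi_{k+L-1}(x))\in A(z,L,c,\varepsilon)$, then (4.1) gives

$$\sup_{k\le t\le k+L}\Phi(\Gamma_t(x))\le c+|Z_k(x)-z|_*,\qquad |Z_{k+L}(x)-z|_*\le e^{-1/4}|Z_k(x)-z|_*+\varepsilon.\tag{4.2}$$

The main step is to show that requiring a return to the starting state costs nothing in the exponent. For general $\Phi$, this takes the place of the correlation inequality.

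**Lemma 4.1.** *If $\ell(c)<b<\infty$ and $\varepsilon>0$, then $P(A(z,L,c,\varepsilon))>e^{-bL}$ for some $z$ and $L$.*

*Proof.* Suppose that the probability is at most $e^{-bL}$ for all $z$ and $L$. We work at $x=0$. Fix $0<\delta<1$ and put $h=20(b+1)/(\delta\varepsilon)$.

Let $\pi f$ be a point nearest to $f$ in a finite subset of $\mathbf E$ that contains $0$. By separability and dominated convergence, the subset can be chosen so that $E\exp(h|\xi_0-\pi\xi_0|_*)\le e$. The set

$$Q_0=\Big\{\sum_{l\ge1}\theta^lf_l:\ f_l\in\pi(\mathbf E)\Big\}$$

is compact. Its closed $\varepsilon/4$-neighborhood $Q$ can therefore be partitioned into finitely many Borel cells of diameter at most $\varepsilon$. Let $M$ be their number.

By (4.1), $Z_k=\theta^kZ_0+\sum_{l=1}^k\theta^l\xi_{k-l}$. Since $\sum_{l\ge0}e^{-l/4}<5$, for integer $T$ we get

$$\sum_{k=0}^T\operatorname{dist}(Z_k,Q_0)\le5\Big(|Z_0|_*+\sum_{k<T}|\xi_k-\pi\xi_k|_*\Big).$$

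The exponential Chebyshev inequality now gives

$$P\{Z_k\notin Q\text{ for more than }\delta T\text{ indices }k\le T\}\le Ee^{h|Z_0|_*}\,e^{T-h\delta\varepsilon T/20}=Ce^{-bT}.\tag{4.3}$$

Consider a path outside the event in (4.3). Let $u_1$ be the first index with $Z_{u_1}\in Q$, and let $v_1\le T$ be the last index at which the path is in the same cell. Let $u_2$ be the first index after $v_1$ at which it is in $Q$, and continue in this way up to time $T$. No cell is used twice, so there are at most $M$ pairs $(u_i,v_i)$. Every index in $Q$ lies in some $[u_i,v_i]$. Therefore

$$\sum_i(v_i-u_i)\ge(1-\delta)T-M,\qquad |Z_{v_i}-Z_{u_i}|_*\le\varepsilon.$$

There are at most $(T+2)^{2M}$ possible systems of pairs. Fix one. If $v_i>u_i$, then our supposition bounds by $e^{-b(v_i-u_i)}$ the conditional probability, given $Z_0$ and the $\xi_k$ with $k<u_i$, that $\Phi(\Gamma_t)\le c$ on $[u_i,v_i]$ and $|Z_{v_i}-Z_{u_i}|_*\le\varepsilon$. Successive conditioning yields

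$$p_T(c)\le Ce^{-bT}+(T+2)^{2M}e^{-b((1-\delta)T-M)}.$$

Thus $\ell(c)\ge b(1-\delta)$ for every $\delta$, a contradiction. ∎

The next lemma is the usual second moment construction. The $\alpha$-energy of a measure $\sigma$ is $\iint|x-x'|^{-\alpha}\sigma(dx)\sigma(dx')$.

**Lemma 4.2.** *Let $0=t_0<t_1<\cdots$ be integers, and let $A_j\subset\mathbf E^{t_{j+1}-t_j}$ be closed sets of probability $q_j>0$. Put*

$$H_i=\{x\in I:(\xi_{t_j}(x),\dots,\xi_{t_{j+1}-1}(x))\in A_j\text{ for all }j\ge i\}.$$

*If $0\le\alpha<1$ and*

$$\sum_je^{-\mu(1-\alpha)t_j}(q_0\cdots q_j)^{-1}<\infty,\tag{4.4}$$

*then almost surely some $H_i$ carries a probability measure of finite $\alpha$-energy.*

*Proof.* Let $\sigma_n$ be the measure on $I$ whose density is $(q_0\cdots q_{n-1})^{-1}$ at the points where the first $n$ conditions hold, and zero elsewhere. Then $E\sigma_n(I)=|I|$.

If $|x-x'|>2e^{-\mu t_{j+1}}$, the blocks after the $j$th are independent at the two points. The expected product of the two densities is then at most $(q_0\cdots q_j)^{-1}$. Also,

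$$\int_{|u|\le2e^{-\mu t_j}}|u|^{-\alpha}du=Ce^{-\mu(1-\alpha)t_j}.$$

So (4.4) bounds the expected $\alpha$-energy of $\sigma_n$, and hence $E\sigma_n(I)^2$, uniformly in $n$.

By the Paley–Zygmund and Markov inequalities, with probability at least $1/C$ the measure $\sigma_n$ has mass at least $1/C$ and energy at most $C$. With probability at least $1/C$ this happens infinitely often. A weak limit along such a subsequence is nonzero and has finite energy. It is carried by $H_0$, because each condition defines a closed subset of $I$.

Since the $H_i$ increase, the event that one of them has positive $\alpha$-capacity is a tail event of the independent fields $\xi_k$. Its probability is therefore one. ∎

*Proof of Theorem 4.1.* The set $\mathcal E(c)$ is contained in a countable union of sets

$$\{x\in I:\Phi(\Gamma_t(x))\le c'\text{ for all }t\ge t'\},\qquad c'<c.\tag{4.5}$$

Take $c''\in(c',c)$, a finite $b<\lambda(c)$, $\delta>0$, and a grid in $I$ of mesh $e^{-(\mu+\delta)L}$. By (3.11), for large $L$ each point of (4.5) is next to a grid point at which $\Phi(\Gamma_t)\le c''$ on $[t',L]$. The expected number of such grid points is $O(e^{(\mu+\delta-b)L})$. Almost surely, their number is at most $e^{(\mu+2\delta-b)L}$ for large $L$.

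Let $\delta\downarrow0$ and $b\uparrow\lambda(c)$. We find that (4.5) is empty if $\lambda(c)>\mu$, and has upper box dimension at most $1-\lambda(c)/\mu$ otherwise. This bounds both dimensions of $\mathcal E(c)$ from above.

For the lower bound, let $\lambda(c)<b<\mu$. Choose $c'<c$ with $\ell(c')<b$, and $\varepsilon<(c-c')/5$. Lemma 4.1 provides a set $A(z,L,c',\varepsilon)$ of probability greater than $e^{-bL}$. Use it for every $A_j$ in Lemma 4.2, with $t_j=jL$. Then (4.4) holds for all $0\le\alpha<1-b/\mu$.

If $x\in H_i$, then (4.2) gives

$$\limsup_j|Z_{jL}(x)-z|_*\le\frac{\varepsilon}{1-e^{-1/4}}<5\varepsilon,$$

and hence $\limsup_t\Phi(\Gamma_t(x))\le c'+5\varepsilon<c$. So $\mathcal E(c)$ carries a measure of finite $\alpha$-energy, and $\dim\mathcal E(c)\ge\alpha$ by Frostman's theorem. Now let $\alpha\uparrow1-b/\mu$ and $b\downarrow\lambda(c)$. ∎

## 5. The Kolmogorov Statistic

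Let $S_n(x)=\|\zeta_n(x)\|$. By Theorem 3.1, taking the supremum over all $y$ instead of over the quantiles changes none of the limits below. At a fixed point, and under the conditions of [10, Corollary 5.1], the upper limit of $S_n(x)/(\tfrac12\log\log n)^{1/2}$ is one. At the best point, $\log n$ is in effect replaced by the constant $1/\mu$.

**Theorem 5.1.** *Assume (3.1)–(3.4), and let $\Phi=\|\cdot\|$. On $(0,\infty)$ the exponent $\lambda$ is convex and decreases strictly from $\infty$ to $0$. Define $c^*$ by $\lambda(c^*)=\mu$. Then*

$$\min_{x\in I}\limsup_{n\to\infty}S_n(x)=c^*\qquad a.s.$$

*For each $c\ge c^*$, the set $\{x\in I:\limsup_n S_n(x)=c\}$ is almost surely nonempty and has dimension $1-\lambda(c)/\mu$. For fixed $K$,*

$$c^*\sim\big(\tfrac12\log(1/\mu)\big)^{1/2}\qquad\text{as }\mu\to0.$$

In particular, the critical level is attained. For the stochastic heat equation, the corresponding critical set is conjectured in [13] to be empty.

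There are also points at which every sufficiently narrow band eventually fails for good.

**Theorem 5.2.** *Assume (3.1)–(3.4). For each $c>0$, the dimension of $\{x\in I:\liminf_n S_n(x)>c\}$ is almost surely a constant, and this constant tends to $1$ as $c\downarrow0$.*

*Proof of Theorem 5.1.* The properties of $\lambda$ are obtained as in [12]. Royen's inequality gives $p_{T+T'}(c)\ge p_T(c)p_{T'}(c)$. So $\ell(c)$ is a limit, and $\ell(c)\le-\log p_1(c)<\infty$ for $c>0$. By log-concavity $\ell$ is convex. It is therefore continuous and equal to $\lambda$ on $(0,\infty)$.

For $h>0$, the part of $\Gamma_{t+h}(0)$ that comes from $w>e^t$ is independent of the past and is distributed as $(1-e^{-h})^{1/2}B$. Anderson's inequality at the times $h,2h,\dots$ gives

$$-h^{-1}\log P\{(1-e^{-h})^{1/2}\|B\|\le c\}\le\lambda(c)\le-\log p_1(c).\tag{5.1}$$

Thus $\lambda>0$, $\lambda(0+)=\infty$ and $\lambda(\infty)=0$. Convexity then makes $\lambda$ strictly decreasing.

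We have $P\{\|B\|>c\}\ge e^{-2c^2}$. By (3.10) and Borell's inequality, $1-p_1(c)\le e^{-2(c-C)^2}$ for $c>C$, with $C$ independent of $\mu$. Since $h$ in (5.1) is arbitrary, $\log\lambda(c)\sim-2c^2$ as $c\to\infty$, uniformly in $\mu$. The lower bound in (5.1) shows that $c^*\to\infty$ as $\mu\to0$, and the asymptotic formula follows.

Theorem 4.1 shows that no point has an upper limit below $c^*$. Applied at levels decreasing to $c$, it also gives the upper bound for the dimension.

Now fix $c\ge c^*$, and put $b=\lambda(c)$ and $\alpha=1-b/\mu$. The recursion (4.1) differs from the same recursion started at zero by terms that depend only on the independent element $Z_0$. The inequalities of Anderson and Royen therefore give

$$P(A(0,L,c+\varepsilon,\varepsilon))\ge P\Big\{\sup_{0\le t\le L}\|\Gamma_t(0)\|\le c+\varepsilon,\ |Z_L(0)|_*\le\varepsilon\Big\}\ge p_L(c+\varepsilon)P\{|Z_0(0)|_*\le\varepsilon\}.$$

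Since $\lambda(c+\varepsilon)<b$, this is at least $e^{1-bL}$ for some $L=L(\varepsilon)$.

Let $\varepsilon_j\to0$ so slowly that $L_j=L(\varepsilon_j)=o(j)$. Apply Lemma 4.2 with $A_j=A(0,L_j,c+\varepsilon_j,\varepsilon_j)$. The $j$th term of (4.4) is at most $e^{bL_j-j-1}$, so the series converges. For $x\in H_i$, (4.2) gives $|Z_{t_j}(x)|_*\to0$, and hence $\limsup_t\|\Gamma_t(x)\|\le c$. The set of points with upper limit at most $c$ thus carries a probability measure of finite $\alpha$-energy.

If $c=c^*$, then $\mathcal E(c)$ is empty and we are done. If $c>c^*$, then $\mathcal E(c)$ is a countable union of sets $\mathcal E(c')$, $c'<c$, each of dimension less than $\alpha$. The measure does not charge such sets, so it is carried by the points where the upper limit equals $c$. ∎

*Proof of Theorem 5.2.* Expand $\Gamma_t(0)$ in the Schauder basis of $\mathcal C$, normalized as in Lévy's construction of the Brownian bridge:

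$$\Gamma_t(0)=\sum_{i\ge1}\eta_i(t)e_i.\tag{5.2}$$

The $\eta_i$ are independent continuous stationary Gaussian processes with unit variance and correlation $\rho$, and $|\eta_i(t)|\le C_i\|\Gamma_t(0)\|$.

By continuity, $\eta_1\ge1$ on a short interval with positive probability. Pitt's inequality then shows that $q=P\{\eta_1\ge1\text{ on }[0,1]\}>0$. Fix $d$. The event that at least one of $\eta_1,\dots,\eta_d$ stays above $1$ on $[k,k+1]$ is increasing and has probability $1-(1-q)^d$. It implies $\|\Gamma_t(0)\|\ge c_d=1/\max_{i\le d}C_i$ on that interval. For $\Phi=-\|\cdot\|$, Pitt's inequality now gives

$$\ell(-c_d)\le-\log(1-(1-q)^d).$$

Hence $\lambda(-c)\to0$ as $c\downarrow0$, and Theorem 4.1 applies. ∎

## 6. Crossing the Median

Let $\operatorname{med}\Phi$ be the median of $\Phi(B)$. It is unique, because $\Phi$ is continuous and the support of $B$ is connected. We say that $(K,\mu)$ has the *crossing property* if, for each statistic $\Phi$, with probability one

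$$\liminf_{n\to\infty}\Phi(\zeta_n(x))\le\operatorname{med}\Phi\le\limsup_{n\to\infty}\Phi(\zeta_n(x))\qquad\text{for all }x\in I.$$

By Theorem 3.1, this property does not depend on the estimator or on the distribution of $(Y,X)$. It implies that at every point, a Kolmogorov band of nominal level above 50% covers infinitely often, and one of level below 50% fails infinitely often. We call $K$ symmetric unimodal if it is even and nonincreasing on $[0,\infty)$.

**Theorem 6.1.** *Assume (3.1)–(3.4).*

(i) *The crossing property holds if $\mu\le1/2$. For a uniform kernel it holds for all $\mu<1$.*

(ii) *For each $\mu>1/2$ there is a symmetric unimodal kernel for which it fails.*

(iii) *If $K$ is symmetric unimodal and not almost everywhere equal to a uniform kernel, then it fails for all $\mu$ sufficiently close to $1$.*

*In (ii) and (iii), the set $\{x\in I:\limsup_n\zeta_n(x)(1/2)<0\}$ almost surely has positive dimension.*

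For example, take the Epanechnikov kernel and $\mu$ close to $1$. Then there are points at which the estimate of $m(y\mid x)$, at the conditional median $y$, lies below the true value for all large $n$.

We need two facts about one-sided exponents.

**Lemma 6.1.** *Let $\eta$ be a continuous centered stationary Gaussian process with unit variance and nonnegative correlations. Then*

$$\ell_\eta(z)=\lim_{T\to\infty}-T^{-1}\log P\{\eta\le z\text{ on }[0,T]\}$$

*exists and equals the infimum of the same expression over $T>0$. It is finite, convex and continuous in $z$, and $\ell_\eta(\infty)=0$.*

*Proof.* The probabilities are positive for small $T$, and they are supermultiplicative by Slepian's inequality. They are log-concave in $z$, and for fixed $T$ they tend to one as $z\to\infty$. The assertions follow from Fekete's lemma. ∎

Let $U$ be the stationary Ornstein–Uhlenbeck process with correlation $e^{-|t|}$. The arcsine law for Brownian zeros gives

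$$P\{U\le0\text{ on }[0,T]\}=\pi^{-1}\arcsin e^{-T}.\tag{6.1}$$

Thus $\ell_U(0)=1$, and by convexity $\ell_U(z)>1$ for $z<0$.

**Lemma 6.2.** *For $0<\varepsilon<1$, let $U_\varepsilon(t)$ be $U(t)+\varepsilon U(t-1)$, normalized to unit variance. Then $\ell_{U_\varepsilon}(0)<1$.*

*Proof.* Call a path on $[0,3]$ good if it is positive throughout, or if it satisfies all of the following: it exceeds $1$ on $[0.4,0.6]\cup[2.4,2.6]$, it exceeds $-\varepsilon$ on $[1.4,1.6]$, and it is positive elsewhere. If $U$ is good on each of $[0,3],[3,6],\dots,[6n-3,6n]$, then $U_\varepsilon>0$ on $[1,6n]$.

On the $L^2$ space of the standard normal law, define

$$\mathcal Qf(u)=E\big(\mathbf 1\{U\text{ is good on }[0,3]\}f(U(3))\mid U(0)=u\big).$$

This operator is self-adjoint, because $U$ is reversible and goodness is invariant under time reversal.

Let $\psi(u)=\max(u,0)$. Since $e^tU(t)$ is a martingale, the positive paths contribute exactly $e^{-3}\psi$ to $\mathcal Q\psi$. The other good paths have positive probability, so $\langle\psi,\mathcal Q\psi\rangle>e^{-3}\langle\psi,\psi\rangle$. Truncating and normalizing $\psi$, we obtain a bounded $f$ with $\langle f,f\rangle=1$ and $q=\langle f,\mathcal Qf\rangle>e^{-3}$. By the spectral theorem and Jensen's inequality,

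$$q^{2n}\le\langle f,\mathcal Q^{2n}f\rangle\le\sup f^2\cdot P\{U_\varepsilon>0\text{ on }[1,6n]\}.$$

By symmetry, $\ell_{U_\varepsilon}(0)\le-\frac13\log q<1$. ∎

*Proof of Theorem 6.1.* (i) Put $\omega=1/2$ in general, and $\omega=(1+\mu)/2$ for a uniform kernel. In both cases of (i) we have $\rho(t)\le e^{-\omega t}$ and $\omega\ge\mu$.

Let $c<\operatorname{med}\Phi$. Choose $\varepsilon>0$ and $z<0$ such that

$$P\{\Phi(B)\le c+\varepsilon\}<P\{U(0)\le z\}.$$

Let $\Pi_d$ be the projection onto the first $d$ terms of (5.2), so that $\Pi_df\to f$ for every $f\in\mathcal C$. For large $d$ we have $P\{\Phi(\Pi_dB)\le c+\varepsilon\}\le P\{U(0)\le z\}$. Since $\rho\ge0$, Theorem D applies to the first $d$ coefficients at any finite set of times $r_j\in[0,T]$. It gives

$$P\{\Phi(\Pi_d\Gamma_{r_j}(0))\le c+\varepsilon\text{ for all }j\}\le P\{\eta_1(r_j)\le z\text{ for all }j\}.$$

Let $d\to\infty$, and then let the times fill $[0,T]$. Together with Slepian's inequality, this yields

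$$p_T(c)\le P\{\eta_1\le z\text{ on }[0,T]\}\le P\{U\le z\text{ on }[0,\omega T]\}.$$

Therefore $\lambda(c)\ge\ell(c)\ge\omega\ell_U(z)>\mu$, and $\mathcal E(c)$ is empty by Theorem 4.1. Let $c$ increase to $\operatorname{med}\Phi$ along a sequence, and apply the same argument to $-\Phi$.

For (ii) and (iii), take $\Phi(f)=f(1/2)$, whose median is zero. The process $\eta(t)=2\Gamma_t(0)(1/2)$ has unit variance and correlation $\rho$, and $\lambda(0)=\ell_\eta(0)$ by Lemma 6.1. By Theorem 4.1, it suffices to show that $\ell_\eta(0)<\mu$.

(ii) For $0<\delta<1$, let $K(u)$ be proportional to $\max(|u|,\delta)^{-1/2}$ on $[-1,1]$. Put

$$\phi(v)=\min(1,\delta^{-1/2}e^{v/2})\mathbf 1\{v\le0\},\qquad A=\int\phi^2=1+\log(1/\delta).$$

The substitution $|u|=e^v$ in (3.6) gives

$$\rho(t)=e^{-t/2}\Big(1-\frac1{2A}\int(\phi(v+\mu t)-\phi(v))^2dv\Big).$$

The function $\phi$ takes values in $[0,1]$ and has total variation $2$, so the integral is at most $2t$. Hence

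$$\rho(t)\ge e^{-t/2}(1-t/A)\ge e^{-(1/2+2/A)t},\qquad 0\le t\le A/2.$$

Slepian's inequality, (6.1), and Lemma 6.1 with $T=A/2$ give

$$\ell_\eta(0)\le\frac12+\frac{2+2\log\pi}{A}.$$

This is less than $\mu$ when $\delta$ is small.

(iii) Put $\omega=(1+\mu)/2$. For $0<z<\sup K$, let $\pm b_z$ be the endpoints of the interval $\{K>z\}$. By (3.6), $\rho(t)=e^{-\omega t}h(\mu t)$, where

$$h(t)=\frac1\kappa\int K(e^{-t}v)K(v)\,dv=\frac2\kappa\iint\min(e^tb_z,b_{z'})\,dz\,dz'.$$

We have $h(0)=1$. The integrand is nondecreasing in $t$. When $0<b_z<b_{z'}$, it exceeds its value at $t=0$ by at least $(t\wedge1)\min(b_z,b_{z'}-b_z)$. Such pairs have positive measure, since $K$ is not uniform. So $h(t)\ge1+\delta(t\wedge1)$ for some $\delta=\delta(K)>0$.

If $\mu\ge1/3$, then $\mu/\omega\ge1/2$, and the correlation of $\eta(t/\omega)$ is at least

$$e^{-t}\big(1+\tfrac12\delta(t\wedge1)\big).$$

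On the other hand, the correlation of $U_\varepsilon$ is

$$e^{-t}\Big(1+\frac{\varepsilon e^{-1}(e^{2(t\wedge1)}-1)}{1+\varepsilon^2+2\varepsilon e^{-1}}\Big)\le e^{-t}(1+3\varepsilon(t\wedge1)).$$

Take $\varepsilon=\min(\delta/6,1/2)$. Slepian's inequality gives

$$\ell_\eta(0)\le\frac{1+\mu}{2}\,\ell_{U_\varepsilon}(0).$$

The last factor does not depend on $\mu$, and it is less than one by Lemma 6.2. Hence $\ell_\eta(0)<\mu$ for all $\mu$ sufficiently close to $1$. ∎
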